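\documentclass[twoside,11pt]{article}
\usepackage[preprint]{jmlr2e}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\ShortHeadings{Joint Entropy of Log-Concave Distributions}{}
\firstpageno{1}

\title{Estimation of Joint Entropy for Log-Concave Distributions\\
in High Dimension: The Rate $d/\log n$ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how accurately the joint entropy of an arbitrary log-concave distribution on $\R^d$ can be estimated from $n$ samples, when $n$ lies between a fixed power of $d$ and $e^{cd}$. The minimax error is $d/\log n$. More precisely, error $\eps d$ is attained with probability $0.9$ from $(ed)^{\eps^{-1}\operatorname{polylog}(1/\eps)}$ samples, and it requires $e^{c/\eps}$ samples whenever $1/d\le\eps\le\eps_0$. All constants are universal, and nothing is assumed about smoothness, support or correlation. The same bounds hold for total correlation and for density estimation in Kullback--Leibler loss. The upper bound comes from a new structure theorem: up to a small error, every isotropic log-concave vector and its dilate by $1+\eps$ enclose, in the convex order, a Gaussian polynomial of degree nearly $1/\eps$. The lower bound uses Poisson--Voronoi cells. The results concern sample size, and the estimator is not computationally efficient.
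\end{abstract}

\section{Introduction}

Total correlation and mutual information are differences of joint entropies, so entropy estimation underlies many methods for feature selection and independent component analysis. The dimension $d$ is large in these applications. The first question about an estimator is then how many observations a given accuracy costs as $d$ grows.

Most of the theory keeps $d$ fixed. This is the setting for nearest neighbor estimators \citep{KL87,KSG04,BSY19} and for the minimax rates over smoothness classes \citep{HJWW20}. \citet{HPO25} extend the spacings of \citet{Vas76} to $\R^d$ through a partition, and report good accuracy for $d$ between $10$ and $40$. They leave open the rate of convergence, the scaling to higher dimensions, and the treatment of nearly singular correlation.

Log-concave distributions are a natural setting for these questions. The class contains Gaussians with any correlation, skewed laws such as products of Gamma distributions with shape at least one, and uniform laws on convex bodies. For fixed $d\ge2$, log-concave density estimation has squared Hellinger rate $n^{-2/(d+1)}$ up to logarithms, with dimension-dependent constants in the upper bound \citep{KS16,KDR19}.

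For growing $d$, earlier results describe two extremes. The slicing theorem \citep{KL25a}, in the entropic form of \citet{BM11}, says that the covariance matrix determines the entropy up to an error $O(d)$. In the other direction, constant Hellinger accuracy requires exponentially many samples \citep{KDR19}, and $\exp(d^c)$ random points do not determine the volume of a convex body up to a constant factor \citep{Eld11}. These results do not say what an entropy error of, for example, $\sqrt d$ costs.

In this work we find the trade-off between these extremes. For $1/d\le\eps\le\eps_0$, the number $n$ of samples needed to estimate the entropy of every log-concave distribution within $\eps d$, with probability $0.9$, satisfies
\[
\frac{c}{\eps}\;\le\;\log n\;\le\;\frac{C}{\eps}\,\log^C\!\Big(\frac e\eps\Big)\log(ed).
\]
Thus, for each fixed $a\in(0,1]$, error $d^{1-a}$ costs $\exp(d^{a+o(1)})$ samples. The same is true for total correlation and for density estimation in Kullback--Leibler loss. The upper bound is attained by minimizing the empirical cross-entropy, the loss that \citet{HPO25} use for tuning, over a suitable finite family of densities.

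The main difficulty is the exponent $1/\eps$. Polynomials of degree $k$ resolve what survives Gaussian noise of variance about $1/k$. Adding such noise to the uniform law on a cube changes its entropy by order $d/\sqrt k$, which points to an exponent $1/\eps^2$. We smooth a generating map instead of the density, and show that a dilation by about $1+1/k$ compensates for the smoothing. This dilation changes the entropy by only about $d/k$.

\section{Preliminary}

\subsection{Three Estimation Problems}

For a random vector $X$ in $\R^d$ with density $f$, write
\[
H(X)=H(f)=-\int f\log f,\qquad \TC(X)=\sum_{i=1}^dH(X^{(i)})-H(X),
\]
where $X^{(i)}$ are the coordinates. The vector is \emph{log-concave} if $\log f$ is concave, and \emph{isotropic} if it has mean zero and identity covariance.

Let $n_H(d,\eps)$ be the least $n$ for which some estimator, based on $n$ i.i.d.\ observations, satisfies $\Prob(|\hat H-H(f)|\le\eps d)\ge0.9$ for every log-concave $f$ on $\R^d$. Define $n_{\TC}(d,\eps)$ in the same way for total correlation. Define $n_{\mathrm{KL}}(d,\eps)$ for density estimators, using the event $\KL(f\|\hat f)\le\eps d$.

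\paragraph{Notation.}
The letters $c,C$ denote positive universal constants, which may change from line to line, and $\ell(\eps)=\log(e/\eps)$. The vectors $Z,Z_0$ are independent with the standard Gaussian law $\gamma$ on $\R^d$. They are independent of $X$ in expressions such as $X+Z$. We write $\|A\|_2=(\E|A|^2)^{1/2}$ for random vectors. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\le$ is the semidefinite order.

\subsection{Stochastic Localization}

Let $X$ be isotropic and log-concave with compact support, and let $B_t$ be an independent Brownian motion. Let $a_t$ and $A_t$ be the mean and covariance of $X$ given $tX+B_t$. This is the stochastic localization of \citet{Eld13}, in the form of \citet{LV17}. We use three known facts.

\paragraph{Evolution.}
The conditional density is $t$-strongly log-concave, meaning that it remains log-concave after multiplication by $e^{t|x|^2/2}$. In particular $A_t\le I/t$. For a Brownian motion $W_t$,
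\begin{equation}\label{eq:sl}
da_t=A_t\,dW_t,\qquad dA_t=\sum_k\Xi_{k,t}\,dW_t^k-A_t^2\,dt,
\end{equation}
where $(\Xi_{k,t})_{ij}$ is the conditional third central moment of coordinates $i,j,k$.

\paragraph{Improved Lichnerowicz inequality \citep{Kla23}.}
If $Y$ is $t$-strongly log-concave, then for smooth $\zeta$,
\begin{equation}\label{eq:lich}
\Var\,\zeta(Y)\le\sqrt{\|\Cov\,Y\|/t}\;\E|\nabla\zeta(Y)|^2 .
\end{equation}

\paragraph{Large eigenvalues.}
Let $N_t$ be the number of eigenvalues of $A_t$ that are at least $3$. \citet{KL25b}, refining the method of \citet{Gua24}, prove that for a universal $\alpha>0$,
\begin{equation}\label{eq:guan}
\E N_t\le Cd\exp(-t^{-\alpha}),\qquad 0<t\le1 .
\end{equation}
We may assume $\alpha\le1/4$.

We write $\err(t)$ for any bound of the form $C\exp(-ct^{-\alpha})$ on $(0,1]$. Square roots and multiplication by powers of $1/t$ preserve this form. Our first step is to control the small eigenvalues as well. For a symmetric matrix $A$, let $\bar A$ be the matrix obtained by clipping its eigenvalues to $[1/2,3]$.

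\begin{lemma}[Two-sided eigenvalue bound]\label{lem:eig}
For $0<t\le1$, $\E\|A_t-\bar A_t\|_F^2\le d\,\err(t)$.
\end{lemma}

See Appendix~\ref{app:eig} for the proof.

\section{Proposed Approximation}

\subsection{An Approximate Convex Order}

Let $\Phi$ be the set of $C^2$ functions on $\R^d$ with $0\le\nabla^2\phi\le I$. For centered, square integrable vectors $A$ and $B$, write
\[
A\preceq_\delta B\quad\text{if}\quad \E\phi(A)\le\E\phi(B)+\delta d\quad\text{for all }\phi\in\Phi .
\]
Errors add along a chain of such relations, and $A\preceq_\delta B$ implies $aA\preceq_{a^2\delta}aB$. Two more rules hold for any joint law of $A$ and $B$, and any $a\ge0$:
\begin{align}
&A\preceq_\delta B\quad\text{with }\delta=\|A\|_2\,\|A-B\|_2/d,\label{eq:perturb}\\
&A\preceq_\delta X\text{ and }B\preceq_\delta X\quad\Longrightarrow\quad A+aB\preceq_{(1+a)^2\delta}(1+a)X.\label{eq:sum}
\end{align}
For \eqref{eq:perturb}, subtract a linear function so that $\nabla\phi(0)=0$, and use $\phi(A)-\phi(B)\le\ip{\nabla\phi(A)}{A-B}\le|A||A-B|$. For \eqref{eq:sum}, write $A+aB$ as a convex combination of $(1+a)A$ and $(1+a)B$.

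Every isotropic log-concave law is a limit, in the quadratic Wasserstein distance, of compactly supported ones: condition on a large ball and standardize. By \eqref{eq:perturb}, this reduces statements about the order to the compactly supported case.

\begin{lemma}[Gaussian minorant]\label{lem:minor}
If $X$ is isotropic and log-concave and $0<\eta\le1$, then $\frac12\sqrt\eta\,Z\preceq_{\err(\eta)}X$.
\end{lemma}

See Appendix~\ref{app:minor} for the proof. The comparison with a Gaussian through the martingale $a_t$ follows \citet{EL14} and \citet{BK25}, who compare expected norms up to dimension-dependent factors. Allowing an additive error makes the comparison dimension-free.

\subsection{Strongly Log-Concave Case}

The optimal transport map from $\gamma$ to a $1$-strongly log-concave law is a contraction \citep{Caf00}. We need a version that also controls the dependence of the map on a linear tilt of the target.

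\begin{lemma}[Simultaneous transport]\label{lem:transport}
Let $\rho$ be a log-concave density on $\R^d$, and let $\rho_u$ be the density proportional to $\rho(x)e^{\ip ux-|x|^2/2}$. There is a map $T:\R^d\times\R^d\to\R^d$ such that $T(u,Z)\sim\rho_u$ for every $u$, and
\begin{equation}\label{eq:firm}
|T(u,z)-T(u',z')-(z-z')|^2\le|z-z'|^2+2|u-u'|^2
\end{equation}
for all $u,u',z,z'$.
\end{lemma}

See Appendix~\ref{app:transport} for the proof. It uses entropic regularization, as do the proofs of Caffarelli's theorem by \citet{FGP20} and \citet{CP23}. Inequality \eqref{eq:firm} is stronger than a Lipschitz bound. In an output direction where $T$ is insensitive to $z$, such as the normal direction near a boundary, it forces $T$ to be insensitive to $u$ too.

\subsection{General Case}

A log-concave law is a mixture of the tilts $\rho_u$, where $u$ is a noisy observation of the vector. We generate $u$ from $Z_0$ and then apply Lemma~\ref{lem:transport}. Let $P_t$ be the Ornstein--Uhlenbeck semigroup on $\R^{2d}$, which multiplies Hermite polynomials of degree $j$ by $e^{-jt}$. We identify a function $F$ on $\R^{2d}$ with the random vector $F(Z_0,Z)$.

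\begin{proposition}[Smoothing in the convex order]\label{prop:sandwich}
Let $X$ be isotropic and log-concave with compact support, and let $0<\eta\le1$. There is a Lipschitz map $F:\R^{2d}\to\R^d$ such that $F$ has the law of $\sqrt\eta\,X$ and, for $0<t\le1/2$,
\[
P_tF\;\preceq_0\;F\;\preceq_{\err(\eta)}\;P_tF+400\,tZ .
\]
\end{proposition}

See Appendix~\ref{app:sandwich} for the proof. The correction is $tZ$ rather than $\sqrt t\,Z$, because $Z$ is also an input of $F$ and is positively correlated with it. By Lemma~\ref{lem:minor} and \eqref{eq:sum}, a dilation of $X$ absorbs this correction. Moreover $P_tF$ is close to a polynomial of degree about $1/t$, as in low-degree learning \citep{KOS08}. This leads to the structure theorem.

\begin{theorem}[Low-degree approximation in the convex order]\label{thm:order}
Let $\eps,\delta\in(0,1/2]$. There is an integer $k\le C\eps^{-1}\ell(\delta)^C$, independent of $d$, with the following properties.
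\begin{enumerate}
\item[(a)] For every isotropic log-concave $X$ in $\R^d$ there is a centered polynomial map $G:\R^{2d}\to\R^d$ of degree at most $k$, with $\|G\|_2\le2\sqrt d$, such that
\[
X\preceq_\delta G\preceq_\delta(1+\eps)X.
\]
\item[(b)] The isotropic log-concave laws on $\R^d$ can be divided into at most $(C/\delta)^{d\binom{2d+k}{k}}$ classes, such that $X\preceq_{3\delta}(1+\eps)X'$ whenever $X$ and $X'$ belong to the same class.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:order} for the proof. The degree is linear in $1/\eps$ and only polylogarithmic in $1/\delta$. We can therefore take $\delta$ to be any fixed power of $\eps$ at almost no cost.

\section{Density and Entropy Estimation}

\subsection{A Finite Family of Densities}

The negative logarithm of a smoothed log-concave density is convex with bounded Hessian. It is therefore a valid test function for the order, and its expectation is a cross-entropy.

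\begin{lemma}[From the convex order to entropy]\label{lem:entropy}
Let $X$ be isotropic and log-concave, $a\ge0$ and $0<s\le1$. Let $g$ be the density of $(1+a)(X+\sqrt s\,Z)$. If $A\preceq_\delta(1+a)X$, then
\[
\E[-\log g(A)]\le H(X)+\big(a+\delta/s+Cs^{1/3}\big)d .
\]
\end{lemma}

See Appendix~\ref{app:entropy} for the proof. From now on, $k(\eps)\le C\eps^{-1}\ell(\eps)^C$ is the degree in Theorem~\ref{thm:order} for $\delta=\eps^4$, and
\[
D(d,\eps)=d\binom{2d+k(\eps)}{k(\eps)}\le d\,(2d+1)^{k(\eps)} .
\]
Choose one representative $X'$ from each class in Theorem~\ref{thm:order}(b). Let $\mathcal G_\eps$ consist of the densities of the vectors $(1+\eps)(X'+\eps^{3/2}Z)$. These densities are log-concave, and the family depends only on $d$ and $\eps$.

\begin{theorem}[Kullback--Leibler covering]\label{thm:net}
For $\eps\in(0,1/2]$ we have $\log|\mathcal G_\eps|\le C\ell(\eps)D(d,\eps)$, and every isotropic log-concave density $f$ on $\R^d$ satisfies
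\[
\min_{g\in\mathcal G_\eps}\KL(f\|g)\le C\eps d .
\]
\end{theorem}

See Appendix~\ref{app:entropy} for the proof.

\subsection{The Joint Entropy Estimator}

The estimator whitens the data and then minimizes the empirical cross-entropy over $\mathcal G_\eps$. Because of the whitening, the guarantee is uniform over all nonsingular covariance matrices.

\begin{algorithm}[h]
\caption{Minimum Cross-Entropy Estimation}\label{alg:main}
\begin{algorithmic}[1]
\Require Samples $X_1,\dots,X_{2N}\in\R^d$, accuracy parameter $\eps$.
\Ensure Entropy estimate $\hat H$ and density estimate $\hat f$.
\State Compute the sample mean $\hat\mu$ and sample covariance $\hat\Sigma$ of $X_{N+1},\dots,X_{2N}$.
\State Set $\tilde X_i=\hat\Sigma^{-1/2}(X_i-\hat\mu)$ for $i\le N$.
\State Let $\hat g$ minimize $L(g)=-N^{-1}\sum_{i\le N}\log g(\tilde X_i)$ over $\mathcal G_\eps$.
\State \Return $\hat H=L(\hat g)+\frac12\log\det\hat\Sigma$ and $\hat f(x)=(\det\hat\Sigma)^{-1/2}\,\hat g\big(\hat\Sigma^{-1/2}(x-\hat\mu)\big)$.
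\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d\ge1$, $\eps\in(0,1/2]$ and $N\ge C\eps^{-9}D(d,\eps)$. For every log-concave density $f$ on $\R^d$, with probability at least $0.9$,
\[
|\hat H-H(f)|\le C\eps d\qquad\text{and}\qquad\KL(f\|\hat f)\le C\eps d .
\]
\end{theorem}

See Appendix~\ref{app:upper} for the proof. Marginals of log-concave densities are log-concave, so the theorem also applies to each coordinate and each subvector. Taking medians over $C\log(ed)$ disjoint batches makes any $d+1$ such estimates simultaneously accurate with probability $0.9$. Finally, the uniform law on a convex body $K$ has entropy $\log|K|$. These observations give the following.

\begin{corollary}\label{cor:info}
Let $\eps\in(0,1/2]$. From $C\eps^{-9}D(d,\eps)\log(ed)$ observations of a log-concave vector in $\R^d$, one can estimate its total correlation, or the mutual information between two given disjoint subvectors, within $C\eps d$ with probability $0.9$. If the vector is uniform on a convex body $K$, one can estimate $|K|^{1/d}$ within a factor $e^{C\eps}$ with the same probability.
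\end{corollary}

\section{Lower Bound and Sample Complexity}

The lower bound compares two models on $\R^m$. The first has density proportional to $e^{-|x|^m}$. The second is uniform on the Voronoi cell of the origin in a Poisson process, a random polytope whose behavior in high dimension was studied by \citet{AS08}. The cell contains $x$ with probability exactly $e^{-|x|^m}$, and we show that exponentially many observations in $m$ are needed to tell the models apart. However, the logarithm of the mean volume of the cell is one nat below the entropy of the first model. Independent blocks turn this into a gap of order $d/m$. Random convex bodies with a prescribed average radial profile were used earlier by \citet{Eld11}.

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal $c,\eps_1>0$ with the following property. Let $1/d\le\eps\le\eps_1$. If an estimator based on $n$ observations satisfies $\Prob(|\hat H-H(f)|\le\eps d)\ge2/3$ for every log-concave $f$ on $\R^d$, then $n\ge\max(d,e^{c/\eps})$.
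\end{theorem}

See Appendix~\ref{app:lower} for the proof. Combining the two bounds gives the main result.

\begin{theorem}[Sample complexity and minimax error]\label{thm:main}
There are universal $c,C,\eps_0>0$ such that, for $1/d\le\eps\le\eps_0$, each $n_*\in\{n_H,n_{\TC},n_{\mathrm{KL}}\}$ satisfies
\[
\frac c\eps\le\log n_*(d,\eps)\le\frac{C\,\ell(\eps)^C}{\eps}\,\log(ed).
\]
In any of the three problems, let $\mathcal R(n,d)$ be the infimum of the errors attainable from $n$ observations with probability $0.9$, uniformly over log-concave densities. If $(ed)^C\le n\le e^{cd}$, then
\[
\frac{c\,d}{\log n}\le\mathcal R(n,d)\le\frac{C\,d}{\log n}\,\log(ed)\,(\log\log n)^C .
\]
\end{theorem}

See Appendix~\ref{app:main} for the proof.

\section{Discussion}

Under log-concavity, and up to logarithmic factors, the entropy error per coordinate is the reciprocal of $\log n$ throughout the range of Theorem~\ref{thm:main}. This rate holds uniformly over correlation, skewness and sharp boundaries. It also limits every method, whether it uses neighbors, spacings or learned transformations. In this range, estimating the single number $H(f)$ is about as hard as learning the whole density in Kullback--Leibler loss.

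The results have three limitations. First, the family $\mathcal G_\eps$ comes from a covering argument and is very large. Algorithm~\ref{alg:main} is therefore not a practical method, and we report no experiments. Second, the bounds on $\log n$ differ by a factor $\ell(\eps)^C\log(ed)$, so the best polynomial exponent for fixed $\eps$ is not determined. Third, the proofs need log-concavity. They cover the Gaussian benchmarks of \citet{HPO25}, but not their Gamma benchmarks with shape $0.4$.

\appendix

\section{Proof of Lemma \ref{lem:eig}}\label{app:eig}

At a time $s\le1$, let $\lambda_i$ be the eigenvalues of $A_s$. Let $Y$ be the centered conditional vector, written in an eigenbasis, and put $\xi_{ijk}=\E_s[Y_iY_jY_k]$. Here $\E_s$ is the conditional expectation.

We first recall a third-moment bound used by \citet{Gua24}. Fix $i$ and $v>0$. Let $I=\{j:\lambda_j\le v\}$ and $M=(\xi_{ijk})_{j,k\in I}$. The marginal $Y_I$ is $s$-strongly log-concave by Pr\'ekopa's theorem. Cauchy--Schwarz and \eqref{eq:lich} give
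\[
\|M\|_F^4=\big(\E_s[Y_i\ip{MY_I}{Y_I}]\big)^2\le\lambda_i\Var_s\ip{MY_I}{Y_I}\le4\lambda_i\sqrt{v/s}\;v\|M\|_F^2 .
\]
Hence $\sum_{j,k\in I}\xi_{ijk}^2\le4\lambda_iv^{3/2}s^{-1/2}$.

With $v=3$ and $\lambda_i\le3$, this sum is at most $Cs^{-1/2}$. With $v=1/s$ it gives $\sum_{j,k}\xi_{ijk}^2\le4s^{-3}$ for every $i$. By symmetry, the triples involving an eigenvalue above $3$ contribute at most $12s^{-3}N_s$ to $\sum_{i,j,k}\xi_{ijk}^2$.

Fix $t\le1$. Put $b=t^{-\alpha}/4$ and $\Psi(s)=\E\tr e^{-bA_s}$. The second derivative of $A\mapsto\tr e^{-bA}$ in a symmetric direction $\Xi$ is
\[
b^2\sum_{i,j}\Xi_{ij}^2\int_0^1e^{-b(r\lambda_i+(1-r)\lambda_j)}\,dr\le b^2\sum_{i,j}e^{-b\lambda_i}\Xi_{ij}^2 .
\]
Apply It\^o's formula with \eqref{eq:sl}. All coefficients are bounded because the support is compact, so
\[
\Psi'(s)\le\E\sum_ie^{-b\lambda_i}\Big(b\lambda_i^2+\frac{b^2}2\sum_{j,k}\xi_{ijk}^2\Big)\le Cb^2s^{-1/2}\Psi(s)+Cb^2s^{-3}\E N_s .
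\]
By \eqref{eq:guan}, $\int_0^ts^{-3}\E N_s\,ds\le Cde^{-t^{-\alpha}/2}=Cde^{-2b}$. Also $\Psi(0)=de^{-b}$ and $b^2\sqrt t\le1$. Gronwall's inequality yields
\[
\Psi(t)\le Cd\,(e^{-b}+b^2e^{-2b})\le Cde^{-b}.
\]
The expected number of eigenvalues of $A_t$ below $1/2$ is therefore at most $Cde^{-b/2}$. Finally, $\|A_t-\bar A_t\|_F^2$ is at most the number of such eigenvalues plus $t^{-2}N_t$.

\section{Proof of Lemma \ref{lem:minor}}\label{app:minor}

We may assume compact support. Let $M_t=\int_0^t\bar A_s\,dW_s$. By the It\^o isometry and Lemma~\ref{lem:eig},
\[
\|M_\eta-a_\eta\|_2^2\le d\,\err(\eta),\qquad\|M_\eta\|_2\le3\sqrt d .
\]
Thus \eqref{eq:perturb} and conditional Jensen give $M_\eta\preceq_{\err(\eta)}a_\eta\preceq_0X$.

For $\phi\in\Phi$, the function $\phi_t(x)=\E\phi(x+\frac12\sqrt{\eta-t}\,Z)$ is convex. Since $\bar A_t^2\ge I/4$, It\^o's formula gives
\[
\E\phi(M_\eta)-\E\phi(\tfrac12\sqrt\eta\,Z)=\frac12\,\E\int_0^\eta\tr\big[\nabla^2\phi_t(M_t)\,(\bar A_t^2-\tfrac14I)\big]dt\ge0 .
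\]

\section{Proof of Lemma \ref{lem:transport}}\label{app:transport}

Write $\Delta$ for the difference between an unprimed and a primed quantity. Inequality \eqref{eq:firm} is equivalent to
\begin{equation}\label{eq:inv}
\ip{\Delta T}{\Delta z}\ge\tfrac12|\Delta T|^2-|\Delta u|^2 .
\end{equation}
Assume first that $\rho=e^{-V}$, where $V$ is smooth and convex with bounded Hessian.

\medskip\noindent\textbf{A coupling.}
Let $e^{-U}$ and $e^{-U'}$ be densities, where $U$ and $U'$ are strongly convex with Lipschitz gradients. We claim that they have a coupling $(Y,Y')$ with
\begin{equation}\label{eq:coupling}
\E\ip{Y-Y'}{\nabla U(Y)-\nabla U'(Y')}=0 .
\end{equation}
Run their stationary Langevin diffusions with the same Brownian motion. The derivative of $\E|Y_t-Y'_t|^2$ is $-2$ times the left side of \eqref{eq:coupling} at time $t$. Since $\E|Y_t-Y'_t|^2$ is bounded, the time average of that left side tends to zero.

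Take a weak limit point of the time-averaged joint laws. The marginals are fixed, and the integrand is continuous with quadratic growth. It is therefore uniformly integrable, and the limit satisfies \eqref{eq:coupling}.

\medskip\noindent\textbf{The Sinkhorn iteration.}
Fix $h\in(0,1]$. For each $u$, start from $\varphi_u=0$ and iterate the update $\varphi_u\mapsto\varphi_u^+$ given by
\[
\psi_u(x)=h\log\int e^{(\ip xz-\varphi_u(z))/h}\,\gamma(dz),\qquad
\varphi_u^+(z)=h\log\int e^{(\ip xz-\psi_u(x))/h}\rho_u(x)\,dx .
\]
These functions are convex. Let $Q_{u,x}(dz)$ and $Q^+_{u,z}(dx)$ be the probability measures proportional to the two integrands. Both are $1$-strongly log-concave.

The gradients $S(u,x)=\nabla\psi_u(x)$ and $T^+(u,z)=\nabla\varphi^+_u(z)$ are the means of these measures. The Hessians are their covariances divided by $h$, and so are bounded.

\medskip\noindent\textbf{The iteration preserves \eqref{eq:inv}.}
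Initially $T(u,z)=\nabla\varphi_u(z)=0$ satisfies \eqref{eq:inv}. Suppose that the current $T$ does. The potential of $Q_{u,x}$ has gradient $(T(u,z)-x)/h+z$. This gradient has mean zero, so
\[
\E\,T(u,Y)=x-hS(u,x)\qquad\text{for }Y\sim Q_{u,x}.
\]
Couple $Q_{u,x}$ and $Q_{u',x'}$ by \eqref{eq:coupling}. Using \eqref{eq:inv} and Jensen's inequality,
\[
\ip{\Delta S}{\Delta x}=\E\ip{\Delta Y}{\Delta T}+h\E|\Delta Y|^2\ge\tfrac12|\Delta x-h\Delta S|^2-|\Delta u|^2 .
\]
Expanding the square gives
\begin{equation}\label{eq:half}
(1+h)\ip{\Delta S}{\Delta x}\ge\tfrac12|\Delta x|^2-|\Delta u|^2 .
\end{equation}

The potential of $Q^+_{u,z}$ has gradient $(S(u,x)-z)/h+\nabla V(x)+x-u$. Now couple $Y\sim Q^+_{u,z}$ and $Y'\sim Q^+_{u',z'}$ by \eqref{eq:coupling}. Monotonicity of $\nabla V$ and \eqref{eq:half} give
\begin{align*}
\ip{\Delta T^+}{\Delta z}
&\ge\E\ip{\Delta Y}{\Delta S}+h\E|\Delta Y|^2-h\E\ip{\Delta Y}{\Delta u}\\
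&\ge\frac12\Big(\frac1{1+h}+h\Big)\E|\Delta Y|^2-\Big(\frac1{1+h}+\frac h2\Big)|\Delta u|^2 .
\end{align*}
For $h\le1$, the first bracket is at least $1$ and the second is at most $1$. Since $\E|\Delta Y|^2\ge|\Delta T^+|^2$, the map $T^+$ satisfies \eqref{eq:inv}.

\medskip\noindent\textbf{Convergence of the marginals.}
We include the standard argument. Fix $u$, and let $\mathcal D=\int\psi_u\rho_u+\int\varphi_u\,d\gamma$. This is finite, and it is nonnegative by Jensen's inequality in the definition of $\psi_u$.

Since $e^{(\varphi_u^+-\varphi_u)/h}\gamma$ is a probability measure, $\int(\varphi_u-\varphi_u^+)\,d\gamma\ge0$. The law $\gamma(dz)Q^+_{u,z}(dx)$ has $x$-marginal $\rho_u^+=e^{(\psi_u^+-\psi_u)/h}\rho_u$, where $\psi^+_u$ is the next iterate. Thus
\[
\int(\psi_u-\psi_u^+)\rho_u=h\,\KL(\rho_u\|\rho_u^+).
\]
Each iteration decreases $\mathcal D$ by at least this amount. By Pinsker's inequality, $\rho_u^+\to\rho_u$ in total variation.

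By \eqref{eq:firm}, the covariance of $Q^+_{u,z}$ is $h\nabla_zT^+\le2hI$. So the law of $T^+(u,Z)$ is within Wasserstein distance $\sqrt{2hd}$ of $\rho_u^+$.

\medskip\noindent\textbf{Passage to the limit.}
Maps satisfying \eqref{eq:firm} are uniformly Lipschitz. Along any sequence of such maps for which the laws of $T(0,Z)$ are tight, the values $T(0,0)$ are bounded. A subsequence then converges locally uniformly to a map satisfying \eqref{eq:firm}.

Apply this first along the iteration, and then as $h\to0$. The Wasserstein distance is lower semicontinuous under weak convergence, so the limit has $T(u,Z)\sim\rho_u$ for every $u$.

For general $\rho$, apply the result to $\rho*N(0,sI)$, whose potential has Hessian between $0$ and $I/s$. Then take one more limit as $s\to0$. The tilted laws converge weakly because $e^{\ip ux-|x|^2/2}$ is bounded and continuous.

\section{Proof of Proposition \ref{prop:sandwich}}\label{app:sandwich}

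\noindent\textbf{Generating the noisy observation.}
We use the heat-flow map of \citet{KM12}; see also \citet{MS23}. Put $v_r(u)=\E[X\mid rX+Z=u]$. This vector field is smooth and bounded, and its Jacobian is $r\,\Cov(X\mid rX+Z=u)$. Define the flow
\[
\partial_r\Theta_r=v_r(\Theta_r),\qquad\Theta_0=\mathrm{id}.
\]
By the continuity equation, $\Theta_r(Z_0)$ has the law of $rX+Z$. Each $\Theta_r$ is a Lipschitz diffeomorphism, because $X$ is bounded.

Let $\Gamma_r$ be the conditional covariance above, evaluated at $u=\Theta_r(Z_0)$. It has the law of $A_{r^2}$, and $0\le\Gamma_r\le I/r^2$. The Jacobian $M_r=\nabla\Theta_r(Z_0)$ solves $M_r'=r\Gamma_rM_r$.

Let $\tilde M_r$ solve $\tilde M_r'=r\bar\Gamma_r\tilde M_r$ with $\tilde M_0=I$. Then $\|\tilde M_r\|\le e^{3/2}<5$ for $r\le1$. The function $y(r)=\|M_r-\tilde M_r\|_F$ satisfies, almost everywhere,
\[
y'(r)\le y(r)/r+5r\|\Gamma_r-\bar\Gamma_r\|_F .
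\]
Also $y(r)=O(r^2)$ near zero, by compact support. Hence $y(r)/r\le5\int_0^r\|\Gamma_q-\bar\Gamma_q\|_F\,dq$. Lemma~\ref{lem:eig} and Minkowski's inequality give
\begin{equation}\label{eq:duhamel}
\E\|M_{\sqrt\eta}-\tilde M_{\sqrt\eta}\|_F^2\le d\,\err(\eta).
\end{equation}

\medskip\noindent\textbf{The map $F$ and its Jacobian.}
Apply Lemma~\ref{lem:transport} to the density $\rho$ of $\sqrt\eta\,X$, and set
\[
F(z_0,z)=T(\Theta_{\sqrt\eta}(z_0),z).
\]
The density $\rho_u$ is the conditional density of $\sqrt\eta\,X$ given $\sqrt\eta\,X+Z=u$. Therefore $F$ has the law of $\sqrt\eta\,X$.

Let $T_u$ and $T_z$ be the partial Jacobians of $T$, which exist almost everywhere. By \eqref{eq:firm}, the $d\times2d$ matrix $(T_u/\sqrt2,\;T_z-I)$ has norm at most $1$. Multiplying it by its transpose gives $\|T_u\|^2\le2$ and
\[
\tfrac12T_uT_u^\top+T_zT_z^\top\le T_z+T_z^\top .
\]
Drop the subscript $\sqrt\eta$. The Jacobian of $F$ is $J=(T_uM,\;T_z)$, and $MM^\top\le50I+2(M-\tilde M)(M-\tilde M)^\top$. Therefore
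\begin{equation}\label{eq:jac}
JJ^\top\le100\,(T_z+T_z^\top)+R,\qquad R=2T_u(M-\tilde M)(M-\tilde M)^\top T_u^\top\ge0 .
\end{equation}
By \eqref{eq:duhamel}, $\E\tr R\le d\,\err(\eta)$.

\medskip\noindent\textbf{The two comparisons.}
Jensen's inequality and the invariance of the Gaussian law give $P_tF\preceq_0F$.

For the other comparison, let $J_r=e^{-r}P_rJ$ be the Jacobian of $P_rF$. Let $E=(0,I)$ be the Jacobian of $(z_0,z)\mapsto z$, and put
\[
\Sigma_r=J_rE^\top+EJ_r^\top=e^{-r}P_r(T_z+T_z^\top)\ge0 .
\]
By Jensen's inequality and \eqref{eq:jac},
\[
J_rJ_r^\top\le e^{-2r}P_r(JJ^\top)\le100\,\Sigma_r+P_rR .
\]
Set $a=400$ and $U_r=P_rF+arZ$, and let $\mathcal L$ be the generator of $P_r$. For $\phi\in\Phi$ and $r>0$, Gaussian integration by parts gives
\[
\frac d{dr}\E\phi(U_r)=\E\ip{\nabla\phi(U_r)}{\mathcal LP_rF+aZ}
=\E\tr\big[\nabla^2\phi(U_r)\,(J_r+arE)(aE-J_r)^\top\big].
\]
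For $r\le1/2$, the symmetric part of $(J_r+arE)(aE-J_r)^\top$ is
\[
\tfrac a2(1-r)\Sigma_r-J_rJ_r^\top+a^2rI\;\ge\;-P_rR .
\]
Since $0\le\nabla^2\phi\le I$, the derivative is at least $-\E\tr R\ge-d\,\err(\eta)$. Integrating over $(0,t]$ completes the proof.

\section{Proof of Theorem \ref{thm:order}}\label{app:order}

\noindent\textbf{Part (a).}
It suffices to prove the claim with $\delta/2$ in place of $\delta$ for compactly supported $X$. Take $F$ from Proposition~\ref{prop:sandwich} and put $t=\eps\eta/800$. Define
\[
G_0=\frac{P_tF+400\,tZ}{\sqrt\eta}=\frac{P_tF}{\sqrt\eta}+\eps\cdot\frac{\sqrt\eta}2Z .
\]
After rescaling, the proposition gives $X\preceq_{\err(\eta)}G_0$ and $P_tF/\sqrt\eta\preceq_0X$. Lemma~\ref{lem:minor} and \eqref{eq:sum} then give $G_0\preceq_{\err(\eta)}(1+\eps)X$.

Let $G$ be the projection of $G_0$ onto the Hermite polynomials of degree at most $k$, where $k\ge1$. It is centered. Since $\|F\|_2=\sqrt{\eta d}$,
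\[
\|G\|_2\le\|G_0\|_2\le2\sqrt d,\qquad\|G-G_0\|_2\le e^{-tk}\sqrt d .
\]
By \eqref{eq:perturb}, replacing $G_0$ by $G$ adds at most $2e^{-tk}$ to each error.

Choose $\eta=(C\ell(\delta))^{-1/\alpha}$ so that both terms $\err(\eta)$ are at most $\delta/4$. Then choose $k=\lceil t^{-1}\log(8/\delta)\rceil$. This proves (a), with $k\le C\eps^{-1}\ell(\delta)^{1+1/\alpha}$.

\medskip\noindent\textbf{Part (b).}
The maps $G$ lie in a ball of radius $2\sqrt d$ in a Euclidean space of dimension $d\binom{2d+k}k$. Partition this ball into at most $(C/\delta)^{d\binom{2d+k}k}$ sets of diameter at most $\delta\sqrt d/2$. Classify each law by the set containing a chosen map $G$ for it. If $G$ and $G'$ lie in the same set, then \eqref{eq:perturb} and (a) give
\[
X\preceq_\delta G\preceq_\delta G'\preceq_\delta(1+\eps)X' .
\]

\section{Proofs of Lemma \ref{lem:entropy} and Theorem \ref{thm:net}}\label{app:entropy}

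\noindent\textbf{Proof of Lemma \ref{lem:entropy}.}
Write $h(s)=H(X+\sqrt s\,Z)$. The density $g$ is log-concave, and it is a convolution with a Gaussian of variance at least $s$. Hence $-s\log g\in\Phi$. The hypothesis and Jensen's inequality give
\begin{equation}\label{eq:cross}
\E[-\log g(A)]\le\E[-\log g((1+a)X)]+\frac{\delta d}s\le H(g)+\frac{\delta d}s\le h(s)+\Big(a+\frac\delta s\Big)d .
\end{equation}

It remains to show that $h(s)\le H(X)+Cs^{1/3}d$. Use Lemma~\ref{lem:minor} with $\eta=s^{1/3}$, together with \eqref{eq:sum}. They give
\[
X+\sqrt{2s}\,Z\preceq_{\err(s^{1/3})}\big(1+2\sqrt2\,s^{1/3}\big)X .
\]
Apply \eqref{eq:cross} to this relation. Entropy is at most cross-entropy, and $\err(s^{1/3})/s\le Cs^{1/3}$. Therefore $h(2s)\le h(s)+Cs^{1/3}d$.

Summing over dyadic scales gives $h(s)\le h(2^{-j}s)+Cs^{1/3}d$ for every $j$. Finally $\limsup_{r\to0}h(r)\le H(X)$, because the second moments converge and $\KL(\cdot\|\gamma)$ is weakly lower semicontinuous.

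\medskip\noindent\textbf{Proof of Theorem \ref{thm:net}.}
The cardinality bound is Theorem~\ref{thm:order}(b) with $\delta=\eps^4$. Let $X\sim f$, let $X'$ represent its class, and let $g\in\mathcal G_\eps$ correspond to $X'$. Lemma~\ref{lem:entropy} with $a=\eps$ and $s=\eps^3$ gives
\[
\E[-\log g(X)]\le H(X')+C\eps d .
\]
The same argument with $X$ and $X'$ exchanged gives $H(X')\le H(X)+C\eps d$. Hence $\KL(f\|g)=\E[-\log g(X)]-H(X)\le C\eps d$.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\noindent\textbf{An envelope.}
Let $g\in\mathcal G_\eps$, $V_g=-\log g$ and $s=(1+\eps)^2\eps^3$. The density $g$ is a mixture of Gaussians of variance $s$, whose centers have mean zero and second moment at most $4d$. By Jensen's inequality,
\[
0\le V_g(x)-\frac d2\log(2\pi s)\le\frac{|x|^2+4d}{2s}.
\]
Since $\nabla^2V_g\le I/s$, we also have $|\nabla V_g|^2\le2(V_g-\inf V_g)/s$. Thus
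\begin{equation}\label{eq:env}
|V_g(x)|\le C\eps^{-3}(d+|x|^2),\qquad|\nabla V_g(x)|\le C\eps^{-3}(\sqrt d+|x|).
\end{equation}

\medskip\noindent\textbf{Whitening.}
An isotropic log-concave vector $Y$ has $\E|Y|^4\le Cd^2$. By Markov's inequality, with probability $0.95$ its sample mean and sample covariance are within $Cd/\sqrt N$ of $0$ and $I$, in the Euclidean and Frobenius norms. This bound is less than $1/2$, since $D(d,\eps)\ge d^2$.

Condition on the whitening sample, and assume that this event holds for its standardized version. A new whitened observation has the form $\tilde X=b+\Gamma^{1/2}X^\circ$, where $X^\circ$ is isotropic and log-concave. The eigenvalues of $\Gamma$ are the reciprocals of those of the standardized sample covariance. Therefore
\[
|b|+\|\Gamma^{1/2}-I\|_F\le Cd/\sqrt N .
\]
It follows that $|H(\tilde X)-H(X^\circ)|\le Cd^{3/2}/\sqrt N$. By \eqref{eq:env}, also $|\E V_g(\tilde X)-\E V_g(X^\circ)|\le C\eps^{-3}d^{3/2}/\sqrt N$. Both bounds are at most $\eps d$. Theorem~\ref{thm:net}, applied to $X^\circ$, now gives
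\begin{equation}\label{eq:pop}
H(\tilde X)\le\min_{g\in\mathcal G_\eps}\E V_g(\tilde X)\le H(\tilde X)+C\eps d .
\end{equation}

\medskip\noindent\textbf{Uniform deviation.}
Symmetrization, the maximal inequality for finitely many Rademacher sums, and \eqref{eq:env} give
\[
\E\max_{g\in\mathcal G_\eps}\big|L(g)-\E V_g(\tilde X)\big|\le C\eps^{-3}d\sqrt{\frac{\log(2|\mathcal G_\eps|)}N}\le\frac{\eps d}{20}.
\]
So the maximum is at most $\eps d$ with conditional probability $0.95$. On that event, \eqref{eq:pop} shows that both $L(\hat g)$ and the population cross-entropy of $\hat g$ are within $C\eps d$ of $H(\tilde X)$. The theorem follows, because $H(f)=H(\tilde X)+\frac12\log\det\hat\Sigma$ and the divergence is invariant under invertible affine maps.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\noindent\textbf{At least $d$ observations are needed.}
Suppose $n\le d-1$. Consider centered Gaussians with covariance eigenvalues $1,\dots,1,\sigma^2$ and a uniformly random eigenbasis. The mixture law of the sample is rotation invariant. Its conditional law given the $n\times n$ Gram matrix therefore does not depend on $\sigma$.

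The Gram matrix is a Wishart matrix with $d-1\ge n$ degrees of freedom, plus $\sigma^2$ times an independent matrix. The Wishart law has a density, so the mixture laws converge in total variation as $\sigma\to0$. The entropy is $\log\sigma$ plus a constant. Two sufficiently small values of $\sigma$ with ratio $e^{3\eps d}$ then contradict the assumed accuracy. Hence $n\ge d$.

\medskip\noindent\textbf{One Voronoi cell.}
Let $m\ge2$, and let $\omega$ be the volume of the unit ball in $\R^m$. Take a Poisson process whose intensity measure $\nu$ is Lebesgue measure divided by $\omega$. Let $K$ be the set of points that are at least as close to the origin as to every point of the process. Almost surely $K$ is a convex body.

A point $x$ lies in $K$ exactly when the ball $B_x=\{p:|p|^2<2\ip px\}$ contains no point of the process. We have
\[
\nu(B_x)=|x|^m,\qquad B_x\cap B_{x'}\subset B_{(x+x')/2}.
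\]
In polar coordinates with $a=|x|^m$, Lebesgue measure is $\omega\,da$ times the uniform law on directions. Thus $\E|K|=\int e^{-|x|^m}dx=\omega$. The density $f_0(x)=e^{-|x|^m}/\omega$ is log-concave, and $H(f_0)=\log\omega+1$.

Let $\bar p$ be the density of $n$ independent uniform points in $K$, averaged over $K$. We claim that
\begin{equation}\label{eq:voronoi}
\KL(f_0^{\otimes n}\|\bar p)\le20n^4e^{-m/8}.
\end{equation}
Fix $x_1,\dots,x_n$. Put $S=\sum_i|x_i|^m$ and $w(x)=\nu(B_x\cap\bigcup_iB_{x_i})$. The event that $K$ contains every $x_i$ has probability $\exp(-\nu(\bigcup_iB_{x_i}))\ge e^{-S}$. Given this event, the mean of $|K|$ is
\[
M=\int e^{w(x)-|x|^m}dx .
\]
Jensen's inequality for $|K|^{-n}$ gives $\bar p(x_1,\dots,x_n)\ge e^{-S}M^{-n}$. Hence $\log(f_0^{\otimes n}/\bar p)\le n(M/\omega-1)$.

Now $w(x)\le\min(a,S)$ and $w(x)\le\sum_i|(x+x_i)/2|^m$. Therefore
\[
e^{w-a}-e^{-a}\le we^{w-a}\le\min(1,e^{S-a})\sum_i\Big|\frac{x+x_i}2\Big|^m .
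\]
For a uniform direction of $x$, the cosine of its angle with $x_i$ exceeds $1/2$ with probability at most $e^{-m/8}$, by the standard bound for spherical caps. Otherwise $|(x+x_i)/2|^2\le\frac34\max(|x|,|x_i|)^2$. As $(3/4)^{m/2}\le e^{-m/8}$, the directional average of the last sum is at most $2e^{-m/8}(na+S)$. It follows that
\[
\frac M\omega-1\le2e^{-m/8}\int_0^\infty(na+S)\min(1,e^{S-a})\,da\le4n(S+1)^2e^{-m/8}.
\]
Under $f_0^{\otimes n}$, the variable $S$ is a sum of $n$ independent standard exponentials. So $\E(S+1)^2\le5n^2$, which proves \eqref{eq:voronoi}.

\medskip\noindent\textbf{Independent blocks.}
Put $q=\lceil6\eps d\rceil$ and $m=\lfloor d/q\rfloor$. For small $\eps_1$ we have $6\le q\le d$ and $m\ge1/(7\eps)-1\ge2$.

Under the null hypothesis, take $q$ independent blocks with density $f_0$. Under the alternative, take the blocks to be uniform on independent copies $K_1,\dots,K_q$ of $K$. In both cases, let the remaining coordinates be independent and uniform on $[0,1]$. All these densities are log-concave.

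The null entropy is $H_0=q\log\omega+q$. Since $\E\prod_j|K_j|=\omega^q$, Markov's inequality shows that the alternative entropy is at most $H_0-q/2\le H_0-3\eps d$, except with probability $e^{-q/2}<0.05$.

The event $\{\hat H\ge H_0-\eps d\}$ thus has probability at least $2/3$ under the null, and at most $1/3+0.05$ under the mixture alternative. By Pinsker's inequality, the divergence between the two sample laws exceeds $1/10$. By \eqref{eq:voronoi}, it is at most $20qn^4e^{-m/8}$. Since $q\le d\le n$, we obtain $n^5\ge e^{m/8}/200$. This gives $n\ge e^{c/\eps}$ when $\eps_1$ is small enough.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The upper bounds on $n_*$ follow from Theorem~\ref{thm:upper} and Corollary~\ref{cor:info}, with $\eps$ replaced by $c\eps$. The lower bound on $n_H$ is Theorem~\ref{thm:lower}. The other two lower bounds follow by reduction.

\medskip\noindent\textbf{Total correlation.}
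Apply Theorem~\ref{thm:upper} in dimension one, and take medians over batches. Then $C\eps^{-C}\log(ed)$ observations estimate all $d$ marginal entropies within $\eps$, with probability $0.9$. Subtracting an estimate of total correlation gives the joint entropy within $2\eps d$, with probability $0.8$. Theorem~\ref{thm:lower} yields
\[
n_{\TC}(d,\eps)+C\eps^{-C}\log(ed)\ge\max(d,e^{c/\eps})\ge\sqrt d\,e^{c/(2\eps)} .
\]
As $\log(ed)\le2\sqrt d$, the lower bound follows for small $\eps_0$.

\medskip\noindent\textbf{Density estimation.}
Given $\hat f$, estimate $H(f)$ by the average of $-\log\hat f$ over $\lceil10/\eps\rceil$ new observations. Suppose that $\KL(f\|\hat f)\le\eps d$. Since $\E(\log(\hat f/f)(X))_+\le1$,
\[
\E|\log(f/\hat f)(X)|\le\eps d+2\le3\eps d .
\]
So the average of $\log(f/\hat f)$ is at most $30\eps d$ in absolute value, with probability $0.9$.

Log-concave densities satisfy $\Var\log f(X)\le d$; see \citet{FMW16}. By Chebyshev's inequality and $\eps d\ge1$, the average of $-\log f$ is within $\eps d$ of $H(f)$ with probability $0.9$. The entropy error is therefore at most $31\eps d$ with probability $0.7$. Theorem~\ref{thm:lower} gives $n_{\mathrm{KL}}(d,\eps)+\lceil10/\eps\rceil\ge e^{c/\eps}$, and the lower bound follows for small $\eps_0$.

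\medskip\noindent\textbf{The minimax error.}
For the lower bound on $\mathcal R(n,d)$, take $\eps=c/\log n$ with $c$ small. This value lies in $[1/d,\eps_0]$ in the stated range of $n$. For the upper bound, put $\kappa=\log n/\log(ed)$, which exceeds a large constant. Apply Theorem~\ref{thm:upper} and Corollary~\ref{cor:info} with $\eps=C(\log\kappa)^C/\kappa\le1/2$, and use $\kappa\le\log n$.

\begin{thebibliography}{99}

\bibitem[Alishahi and Sharifitabar(2008)]{AS08}
K.~Alishahi and M.~Sharifitabar. Volume degeneracy of the typical cell and the chord length distribution for Poisson--Voronoi tessellations in high dimensions. \emph{Advances in Applied Probability}, 2008.

\bibitem[Berrett et~al.(2019)]{BSY19}
T.~B. Berrett, R.~J. Samworth, and M.~Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Annals of Statistics}, 2019.

\bibitem[Bizeul and Klartag(2025)]{BK25}
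P.~Bizeul and B.~Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.

\bibitem[Bobkov and Madiman(2011)]{BM11}
S.~Bobkov and M.~Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. \emph{IEEE Transactions on Information Theory}, 2011.

\bibitem[Caffarelli(2000)]{Caf00}
L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Communications in Mathematical Physics}, 2000.

\bibitem[Chewi and Pooladian(2023)]{CP23}
S.~Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{Comptes Rendus Math\'ematique}, 2023.

\bibitem[Eldan(2011)]{Eld11}
R.~Eldan. A polynomial number of random points does not determine the volume of a convex body. \emph{Discrete and Computational Geometry}, 2011.

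\bibitem[Eldan(2013)]{Eld13}
R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 2013.

\bibitem[Eldan and Lehec(2014)]{EL14}
R.~Eldan and J.~Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2014.

\bibitem[Fathi et~al.(2020)]{FGP20}
M.~Fathi, N.~Gozlan, and M.~Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. \emph{Calculus of Variations and Partial Differential Equations}, 2020.

\bibitem[Fradelizi et~al.(2016)]{FMW16}
M.~Fradelizi, M.~Madiman, and L.~Wang. Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}. Birkh\"auser, 2016.

\bibitem[Guan(2024)]{Gua24}
Q.~Guan. A note on Bourgain's slicing problem. arXiv:2412.09075, 2024.

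\bibitem[Han et~al.(2020)]{HJWW20}
Y.~Han, J.~Jiao, T.~Weissman, and Y.~Wu. Optimal rates of entropy estimation over Lipschitz balls. \emph{Annals of Statistics}, 2020.

\bibitem[Ho et~al.(2025)]{HPO25}
J.~Ho, S.~Park, and S.~Oh. Nonparametric estimation of joint entropy via partitioned sample-spacing. arXiv:2511.13602, 2025.

\bibitem[Kim and Milman(2012)]{KM12}
Y.-H. Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Mathematische Annalen}, 2012.

\bibitem[Kim and Samworth(2016)]{KS16}
A.~K.~H. Kim and R.~J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Annals of Statistics}, 2016.

\bibitem[Klartag(2023)]{Kla23}
B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.

\bibitem[Klartag and Lehec(2025a)]{KL25a}
B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geometric and Functional Analysis}, 2025.

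\bibitem[Klartag and Lehec(2025b)]{KL25b}
B.~Klartag and J.~Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025.

\bibitem[Klivans et~al.(2008)]{KOS08}
A.~R. Klivans, R.~O'Donnell, and R.~A. Servedio. Learning geometric concepts via Gaussian surface area. In \emph{Foundations of Computer Science}, 2008.

\bibitem[Kozachenko and Leonenko(1987)]{KL87}
L.~F. Kozachenko and N.~N. Leonenko. Sample estimate of the entropy of a random vector. \emph{Problems of Information Transmission}, 1987.

\bibitem[Kraskov et~al.(2004)]{KSG04}
A.~Kraskov, H.~St\"ogbauer, and P.~Grassberger. Estimating mutual information. \emph{Physical Review E}, 2004.

\bibitem[Kur et~al.(2019)]{KDR19}
G.~Kur, Y.~Dagan, and A.~Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

\bibitem[Lee and Vempala(2017)]{LV17}
Y.~T. Lee and S.~S. Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture: an improved lower bound for expansion. In \emph{Foundations of Computer Science}, 2017.

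\bibitem[Mikulincer and Shenfeld(2023)]{MS23}
D.~Mikulincer and Y.~Shenfeld. On the Lipschitz properties of transportation along heat flows. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2023.

\bibitem[Vasicek(1976)]{Vas76}
O.~Vasicek. A test for normality based on sample entropy. \emph{Journal of the Royal Statistical Society, Series B}, 1976.

\end{thebibliography}

\end{document}
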